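\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mc}{\mathcal}
\newcommand{\ch}{\mathrm{CH}}
\newcommand{\ZR}{Z_{\mathrm{R}}}
\newcommand{\ZD}{Z_{\mathrm{D}}}
\newcommand{\oR}{\overline{R}}
\newcommand{\cP}{\mathsf{P}}
\newcommand{\cNP}{\mathsf{NP}}
\newcommand{\cRP}{\mathsf{RP}}

\begin{document}

\title{Limits of Randomized Minmax Regret\\ Under Budgeted and Block Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mastin, Jaillet and Chin showed that randomized minmax regret can be solved exactly under interval or discrete scenario uncertainty, with polynomially many calls to a solver for the nominal 0-1 problem. We determine how much of this survives for two closely related kinds of uncertainty. Under budgeted uncertainty, where one inequality is added to the intervals, the best approximation ratio attainable with polynomially many black-box calls is $\Theta(\sqrt{n/\log n})$ for $n$ items. The upper bound is a deterministic polynomial time reduction, and the lower bound needs no complexity assumption. For algorithms that may inspect the nominal problem, we rule out the ratio $n^{1/4-\epsilon}$ for a specially constructed polynomial solvable problem unless $\cNP=\cRP$, and every constant below $3/2$ for the minimum closure problem unless $\cP=\cNP$. Under block uncertainty, independent groups of costs range over translates of a fixed compact convex set $K$ with rational coordinate ranges. Here we prove a dichotomy. If $K$ is a box, the known exact algorithm applies. For every other $K$, no constant ratio below $2$ is possible for the assignment problem unless $\cP=\cNP$, and the ratio $2$ is attained when $K$ is centrally symmetric.
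\end{abstract}

\section{Introduction}
A decision maker who must choose a path, a matching or a cut before the costs are known can be judged by \emph{regret}, the amount paid in excess of the best solution in hindsight. Minimizing the worst regret over an uncertainty set is $\cNP$-hard for most classical problems, whether the set is a product of intervals or a list of scenarios \cite{aissi09}. Mastin, Jaillet and Chin \cite{mjc} found that this difficulty disappears when the optimizing player may commit to a probability distribution whose outcome is hidden from the adversary. For both kinds of uncertainty they compute an optimal distribution in polynomial time. Their method applies to every 0-1 problem, and all it needs is a solver for the \emph{nominal problem}, in which the costs are known.

They also ask whether tractability extends to somewhat richer uncertainty sets. As a first answer, they show that evaluating the maximum regret is $\cNP$-hard over a polytope built from a Hamiltonian path instance. This leaves open the simple sets that are used in practice, and it leaves open whether nearly optimal distributions can be found. In this paper we address both points for two standard ways of introducing dependence between costs.

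The first is the \emph{budgeted uncertainty} of Bertsimas and Sim \cite{bs03}, in which at most $\Gamma$ of the $n$ costs rise to their upper bounds. There are good reasons to expect it to be easy. A budgeted set is the intersection of a box with the convex hull of $n+1$ scenarios, and each of the two is covered by \cite{mjc}. Moreover, the minmax \emph{cost} problem over a budgeted set reduces to $n+1$ nominal problems. We show, however, that an algorithm making polynomially many black-box calls to a nominal solver cannot approximate randomized minmax regret better than $\Omega(\sqrt{n/\log n})$. We also give an algorithm that matches this bound up to a constant factor. Inspecting the nominal problem does not restore tractability. There is a polynomial solvable problem, constructed for the purpose, for which the ratio $n^{1/4-\epsilon}$ would imply $\cNP=\cRP$. For minimum closure, a special case of minimum $s$-$t$ cut, any constant ratio below $3/2$ would imply $\cP=\cNP$.

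The second is \emph{block uncertainty}, in which dependence is confined to groups of constant size, each ranging over a translate of a fixed compact convex set $K$. We assume that the coordinate ranges of $K$ are rational. We prove that, unless $\cP=\cNP$, boxes are the only sets $K$ to which the theorem of \cite{mjc} extends. For any other $K$, even a square with an arbitrarily small corner removed, the assignment problem admits no constant ratio below $2$. For centrally symmetric $K$ this is the exact threshold, and a single deterministic solution attains it.

The source of the difficulty is the same in both models. Under interval uncertainty, the worst expected loss of a fixed distribution against an alternative solution is an affine function of that alternative. The nominal solver therefore finds every alternative that matters. Dependence between costs destroys this property, and a solution that the solver almost never returns can then decide the game.

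We review related work next and fix notation in Section \ref{defsec}. Section \ref{budgetsec} treats budgeted uncertainty, giving first the algorithm and then the lower bounds. Section \ref{blocksec} proves the dichotomy. Section \ref{generalsec} shows that, when only solver calls are counted, no rational polytope is harder than a budgeted set by more than a factor $O(\sqrt{\log n})$. Section \ref{conclusion} concludes.

\subsection{Related Work}
The randomized model and its exact algorithms are due to Mastin et al.\ \cite{mjc}. Gilbert and Spanjaard \cite{gs17} solve the interval game by a double oracle method and use its value as a lower bound for the deterministic problem. We know of no earlier bound on the approximability of the randomized problem under budgeted or block uncertainty, apart from the factor $2$ that follows from symmetry.

That factor comes from the deterministic literature. Kasperski and Zieli\'nski \cite{kz06} proved it for the midpoint of intervals, and Conde \cite{conde12} extended it to sets with a point of symmetry. Recently Kasperski and Zieli\'nski \cite{kz26} showed that, under the Unique Games Conjecture, deterministic interval minmax regret assignment is hard to approximate below $4/3$. Bounds of this kind cannot carry over to the randomized model, where interval and scenario instances are solved exactly. Beyond intervals, Chassein and Goerigk \cite{cg16} prove hardness results for ellipsoids, and Goerigk and Hartisch \cite{gh21} solve deterministic minmax regret under budgeted uncertainty in polynomial time for selection problems. Products of budgeted sets were studied for the minmax cost objective by Goerigk and Lendl \cite{gl21}.

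Several of our tools are borrowed. Dobzinski and Vondr\'ak \cite{dv12} introduced the use of list decoding and unique satisfiability to turn oracle lower bounds into computational ones, in the setting of submodular optimization. The threshold $\sqrt{n/\log n}$ is familiar from oracle algorithms for the diameter of a convex body \cite{brieden01}. Gaining a logarithm by enumeration within the parts of a partition is a standard device \cite{hall00}, and so is representing a set by a few of its points with small coefficients \cite{john48,hk16}. Our reductions also use paths with forbidden pairs \cite{gmo76} and a form of Selman's pruning argument \cite{selman79}.

\section{Definitions}
\label{defsec}
We keep the notation of \cite{mjc}. There is a set $E$ of $n$ items and a nonempty family $\mc{F}$ of feasible subsets, with characteristic vectors $\mc{X}\subseteq\{0,1\}^n$. The nominal problem is to find a minimizer in
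\[
F^*(c):=\min_{x\in\mc{X}} c\cdot x .
\]
We call it \emph{polynomial solvable} if this can be done in polynomial time for all rational cost vectors, of any sign.

Costs belong to a nonempty compact uncertainty set $\mc{C}\subseteq\R^n$, whose points are called scenarios. A \emph{strategy} of the optimizing player is a probability distribution on $\mc{X}$. Its expected regret depends only on its mean $p$, which lies in the convex hull $\ch(\mc{X})$:
\[
\oR(p,c):=c\cdot p-F^*(c)\ge 0,\qquad \oR_{\max}(p):=\max_{c\in\mc{C}}\oR(p,c).
\]
The randomized and deterministic minmax regret values are
\[
\ZR:=\min_{p\in\ch(\mc{X})}\oR_{\max}(p),\qquad \ZD:=\min_{x\in\mc{X}}\oR_{\max}(x),
\]
so $\ZR\le\ZD$. For $\rho\ge1$, a strategy is \emph{$\rho$-approximate} if $\oR_{\max}(p)\le\rho\ZR$. A $\rho$-approximation algorithm returns such a strategy as a list of solutions with their probabilities. It is not required to evaluate the regret. Algorithms are deterministic unless we say otherwise.

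A \emph{nominal oracle} takes any rational cost vector, in $\mc{C}$ or not, and returns a minimizer. A \emph{black-box algorithm} is given $\mc{C}$ explicitly, has access to $\mc{F}$ only through a nominal oracle, and must work with every such oracle. The algorithms of \cite{mjc} are of this kind.

All of our lower bounds use only upper bounds on $\ZD$. They therefore remain true if the algorithm is merely asked for $\oR_{\max}(p)\le\rho\ZD$, and in particular they hold for the deterministic problem as well.

\section{Budgeted Uncertainty}
\label{budgetsec}
Under budgeted uncertainty each item has a base cost $\hat c_e$ and a deviation $\Delta_e\ge0$, and there is an integer budget $\Gamma\ge1$. The uncertainty set is
\[
\mc{C}=\Big\{c \;\Big|\; c_e=\hat c_e+\delta_e\Delta_e,\ \ \delta\in[0,1]^E,\ \ \sum_{e\in E}\delta_e\le\Gamma\Big\}.
\]
For $S\subseteq E$, let $c^S$ be the cost vector in which $\delta$ is the characteristic vector of $S$. Then $\mc{C}$ is the convex hull of the vectors $c^S$ with $|S|\le\Gamma$. We first give the approximation algorithm, then the matching oracle bound, and finally the two computational lower bounds.

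\subsection{Approximation Algorithm}
The algorithm solves the problem exactly over a subset of $\mc{C}$. Because regret is bounded below as well as above, that subset only has to generate $\mc{C}$ by linear combinations with small coefficients, which may be negative.

\begin{lma}
\label{span}
Let $\mc{C}'\subseteq\mc{C}$ be any two nonempty compact sets. Suppose that each $c\in\mc{C}$ can be written as $\sum_i\lambda_ic^i$ with $c^i\in\mc{C}'$ and $\sum_i|\lambda_i|\le\sigma$. Then every optimal strategy for $\mc{C}'$ is $(1+\sigma)$-approximate for $\mc{C}$.
\end{lma}
\begin{proof}
Let $p$ be optimal for $\mc{C}'$, and let $p^*$ be optimal for $\mc{C}$, with value $\ZR$. The optimal value for $\mc{C}'$ is at most $\ZR$. Hence for $c'\in\mc{C}'$ both $\oR(p,c')$ and $\oR(p^*,c')$ lie in $[0,\ZR]$, and subtracting gives $|c'\cdot(p-p^*)|\le\ZR$. For $c\in\mc{C}$ it follows that
\[
\oR(p,c)=\oR(p^*,c)+\sum_i\lambda_i\,c^i\cdot(p-p^*)\le(1+\sigma)\ZR. \qedhere
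\]
\end{proof}

For $|B|\le\Gamma$, the scenarios with $\delta_e=0$ outside $B$ form a box $\mc{I}_B\subseteq\mc{C}$. We will take $\mc{C}'$ to be a union of such boxes.

\begin{lma}
\label{cover}
Let $1\le g\le n$ be an integer and let $r=\lceil\sqrt{n/g}\,\rceil$. In time $2^gn^{O(1)}$ one can list a family $\mc{B}$ of subsets of $E$, each of size at most $\Gamma$, such that every set of at most $\Gamma$ items is covered by at most $3r$ members of $\mc{B}$.
\end{lma}
\begin{proof}
If $\Gamma<r$, take the singletons. Otherwise split $E$ into $r$ groups, and each group into $g$ possibly empty cells of at most $r$ items. This is possible since $r^2g\ge n$. Put $f=\lfloor\Gamma/r\rfloor\ge\Gamma/(2r)$, and let $\mc{B}$ consist of all unions of at most $f$ cells from a single group. There are at most $r2^g$ such sets, each of size at most $fr\le\Gamma$.

Suppose that $|S|\le\Gamma$ and that $S$ meets $s_i$ cells of group $i$. Then $\sum_is_i\le\Gamma$, and $S$ is covered by
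\[
\sum_{i=1}^r\lceil s_i/f\rceil\le r+\Gamma/f\le 3r
\]
members of $\mc{B}$.
\end{proof}

\begin{thm}
\label{upper}
For budgeted uncertainty and any integer $1\le g\le n$, there is a black-box $6\lceil\sqrt{n/g}\,\rceil$-approximation algorithm for the randomized minmax regret problem whose running time and number of oracle calls are at most $2^g$ times a polynomial in the input size.
\end{thm}
\begin{proof}
Take $r$ and $\mc{B}$ from Lemma \ref{cover} and let $\mc{C}'=\bigcup_{B\in\mc{B}}\mc{I}_B$. Note that $\hat c\in\mc{C}'$. A nonempty set $S$ with $|S|\le\Gamma$ can be partitioned into $t\le3r$ sets $S_1,\ldots,S_t$, each contained in a member of $\mc{B}$. Then
\[
c^S=c^{S_1}+\cdots+c^{S_t}-(t-1)\hat c,
\]
and the absolute values of the coefficients sum to at most $6r-1$. This bound is preserved by convex combinations, so Lemma \ref{span} applies with $\sigma=6r-1$.

It remains to solve the problem over $\mc{C}'$, which we do as in \cite[Section 4.1]{mjc}. For a box with endpoints $c^-\le c^+$ and for $p\in\ch(\mc{X})$, the maximum expected regret over the box is
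\[
\max_{T\in\mc{F}}\Big(\sum_{e\notin T}c_e^+p_e-\sum_{e\in T}c_e^-(1-p_e)\Big).
\]
One oracle call with costs $c_e^-+p_e(c_e^+-c_e^-)$ finds a maximizing $T$. Consider the linear program that minimizes $z$ subject to $p\in\ch(\mc{X})$ and to the bracketed expression being at most $z$ for every $T\in\mc{F}$ and every box $\mc{I}_B$, $B\in\mc{B}$. The latter constraints can be separated with $|\mc{B}|$ oracle calls. By the equivalence of optimization and separation \cite{gls88}, we can separate over $\ch(\mc{X})$, solve the program, and write the optimal $p$ as a convex combination of feasible solutions, all within the stated bound.
\end{proof}

\subsection{Oracle Lower Bound}
\label{oraclesec}
We use the following instances, in which all costs are nonnegative. Let $V$ be a set of $\nu$ positions and let $1\le a<\Gamma<b\le\nu$ be integers. Each position has two items: a \emph{safe} item of fixed cost $\Gamma/b$, and a \emph{risky} item of base cost $0$ and deviation $1$. The budget is $\Gamma$. We identify a set $S\subseteq V$ with the solution that takes the safe item at the positions in $S$ and the risky item at all other positions.

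Every set of size $a$ or $b$ is feasible, and we call these sets \emph{decoys}. In addition, some sets of size $\Gamma$ may be declared feasible, and we call these \emph{planted}. For a vector $w\in\R^V$ we write $w(S)=\sum_{v\in S}w_v$. Define
\[
\tau:=a+\frac{\Gamma^2}{b},\qquad \theta:=\frac{\Gamma-a}{b-a}.
\]
When $\tau$ is much smaller than $\Gamma$, a planted set is far better than any mixture of decoys.

\begin{lma}
\label{gap}
If exactly one set $Q$ is planted, then $\ZD\le\tau$, and there is a scenario in which every decoy has regret at least $\Gamma-\tau$.
\end{lma}
\begin{proof}
Let $\delta\in[0,1]^V$ be the costs of the risky items, so that $\delta(V)\le\Gamma$. A set $S$ costs $\Gamma|S|/b+\delta(V)-\delta(S)$. The cost of $Q$ therefore exceeds that of $S$ by at most
\[
\frac{\Gamma^2}{b}-\frac{\Gamma|S|}{b}+\min\{|S|,\Gamma\}.
\]
This is at most $\tau$ both for $|S|=a$ and for $|S|=b$, so $\ZD\le\tau$. Now let $\delta$ be the characteristic vector of $Q$. Then $Q$ costs $\Gamma^2/b$, a decoy of size $a$ costs at least $\Gamma-a$, and a decoy of size $b$ costs at least $\Gamma$.
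\end{proof}

Next consider an arbitrary cost vector, and let $w_v$ be the cost of the risky item minus the cost of the safe item at position $v$. The nominal problem is to maximize $w(S)$. Sort $V$ by nonincreasing $w_v$, breaking ties in a fixed way, and let $P_j$ consist of the first $j$ positions. One of $P_a$ and $P_b$ is a best decoy. A planted set can beat both only if it has a large intersection with some $P_j$.

\begin{lma}
\label{hide}
If $|Q|=\Gamma$ and $w(Q)>\max\{w(P_a),w(P_b)\}$, then $|Q\cap P_j|>\max\{a,\theta j\}$ for some $j$.
\end{lma}
\begin{proof}
Let $\zeta=(1-\theta)\mathbf{1}_{P_a}+\theta\mathbf{1}_{P_b}$. Then $\zeta(P_j)=j$ for $j\le a$ and $\zeta(P_j)=\Gamma$ for $j\ge b$. For $a<j<b$,
\[
\zeta(P_j)=(1-\theta)a+\theta j\ge\max\{a,\theta j\}.
\]
If the conclusion fails, then $|Q\cap P_j|\le\zeta(P_j)$ for all $j$, with equality for $j=\nu$. Writing $w_1\ge\cdots\ge w_\nu$ for the sorted weights and summing by parts, we obtain
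\[
w(Q)-w\cdot\zeta=\sum_{j=1}^{\nu-1}(w_j-w_{j+1})\big(|Q\cap P_j|-\zeta(P_j)\big)\le0 .
\]
Since $w\cdot\zeta$ is a convex combination of $w(P_a)$ and $w(P_b)$, this contradicts the hypothesis.
\end{proof}

\begin{thm}
\label{lower}
Let $g\ge\log_2n$ be an integer. Suppose that a randomized black-box algorithm, on every budgeted instance with $n$ items, makes at most $2^g$ oracle calls and returns a $\rho$-approximate strategy with probability at least $1/2$. Then $\rho=\Omega(\sqrt{n/g})$, with an absolute constant. This holds even if the instances are restricted to nonnegative data with $O(\log n)$ bits per number.
\end{thm}
\begin{proof}
Set
\[
b=\lfloor n/24\rfloor,\qquad \nu=12b,\qquad a=4g,\qquad \Gamma=\lfloor\sqrt{ab}\rfloor,
\]
and add $n-2\nu$ items that belong to no solution. If $b<16a$, then $n/g$ is bounded by a constant and there is nothing to prove. So assume $b\ge16a$. Then $4a\le\Gamma\le b/4$, and
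\[
\tau\le2a,\qquad \Gamma-\tau\ge\Gamma/2,\qquad \theta\ge\frac{\Gamma}{2b}=\frac{6\Gamma}{\nu}.
\]
Plant one uniformly random set $Q$ of size $\Gamma$. The oracle returns the better of $P_a$ and $P_b$, preferring $P_a$ in a tie, unless $Q$ is strictly better than both. After the algorithm stops, draw one solution from the strategy it has returned.

Suppose that $\rho\le\Gamma/(8a)$. By Lemma \ref{gap}, a $\rho$-approximate strategy has maximum expected regret at most $2a\rho\le\Gamma/4$, so it gives the decoys a total probability of at most $1/2$. The solution drawn is therefore $Q$ with probability at least $1/4$.

We now bound this probability from above. Fix a query $w$ and an index $j$, and let $u$ be the least integer greater than $\max\{a,\theta j\}$. Since $u>6j\Gamma/\nu$,
\[
\Pr\big[|Q\cap P_j|\ge u\big]\le\binom{j}{u}\Big(\frac{\Gamma}{\nu}\Big)^u\le\Big(\frac{\mathrm{e}\,j\Gamma}{u\nu}\Big)^u\le2^{-a}.
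\]
By Lemma \ref{hide}, the oracle answers a fixed query with $Q$ with probability at most $\nu2^{-a}$.

Fix the random choices of the algorithm and of the final draw, and run the algorithm on the instance with no planted set. This instance has the same uncertainty set. The run yields at most $2^g$ queries and one drawn solution, none of which depends on $Q$. The run with $Q$ planted is identical unless one of these queries is answered with $Q$. Hence the solution drawn is $Q$ with probability at most
\[
2^g\nu2^{-a}+\binom{\nu}{\Gamma}^{-1}\le2^{-2g}+\frac1\nu<\frac14 .
\]
This contradiction shows that $\rho>\Gamma/(8a)=\Omega(\sqrt{n/g})$.
\end{proof}

Taking $g=\Theta(\log n)$ in Theorems \ref{upper} and \ref{lower} gives our main result.

\begin{coro}
\label{main}
For budgeted uncertainty, the best approximation ratio for randomized minmax regret that a black-box algorithm can attain with polynomially many oracle calls is $\Theta(\sqrt{n/\log n})$.
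\end{coro}

\noindent The proof of Theorem \ref{lower} uses only one draw from the strategy. The bound therefore also holds for algorithms that sample from their strategy without writing it down.

\subsection{Hardness for an Explicit Nominal Problem}
An oracle bound does not by itself exclude an algorithm that examines the description of $\mc{F}$. To handle such algorithms we plant the codewords of satisfying assignments, following the approach of \cite{dv12}. Lemma \ref{hide} then turns the nominal problem into a list decoding problem. We use two published results.
\begin{itemize}
\item (Guruswami and Sudan \cite{gs99}.) Given $j$ distinct points of $\F_q^2$ and an integer $d\ge1$, all polynomials of degree at most $d$ whose graphs contain more than $\sqrt{dj}$ of the points can be listed in time polynomial in $j$ and $q$. The points need not have distinct first coordinates.
\item (Valiant and Vazirani \cite{vv86}.) If a polynomial time algorithm finds the satisfying assignment of every CNF formula that has exactly one, then $\cNP=\cRP$.
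\end{itemize}

An instance of our nominal problem is a CNF formula $\varphi$ with $d$ variables and a prime $q\ge100d$, written in unary. We use the construction of Section \ref{oraclesec} with
\[
V=\F_q^2,\qquad \Gamma=q,\qquad a=\lceil2\sqrt{dq}\,\rceil,\qquad b=\lceil q^2/a\rceil .
\]
For each satisfying assignment $x\in\{0,1\}^d$, we plant the graph of the polynomial $t\mapsto\sum_{i=1}^dx_it^{i-1}$. There are $n=2q^2$ items. We have $a\le q/4$, $q<b\le q^2$ and $b-a\le q^2/a$, and therefore
\begin{equation}
\label{rs}
\tau\le2a\le6\sqrt{dq},\qquad \Gamma-\tau\ge q/2,\qquad a\theta\ge\frac{a^2}{2q}\ge2d .
\end{equation}

\begin{thm}
\label{explicit}
This nominal problem is polynomial solvable. Unless $\cNP=\cRP$, its randomized minmax regret version under budgeted uncertainty has no polynomial time $n^{1/4-\epsilon}$-approximation algorithm, for any fixed $0<\epsilon<1/4$.
\end{thm}
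\begin{proof}
Given a cost vector, form the sets $P_j$. By Lemma \ref{hide} and \eqref{rs}, a planted set $Q$ that beats all decoys satisfies, for some $j$,
\[
|Q\cap P_j|>\max\{a,\theta j\}\ge\sqrt{a\theta j}>\sqrt{dj}.
\]
Run the Guruswami--Sudan algorithm on each $P_j$, and keep the polynomials that encode satisfying assignments of $\varphi$. The best solution among their graphs, $P_a$ and $P_b$ is optimal. This proves the first claim.

Now let $\varphi$ have exactly one satisfying assignment, with planted set $Q$. Choose a prime $q\ge100d$, polynomially bounded in $d$, such that $q^{2\epsilon}>24\sqrt d$. By Lemma \ref{gap} and \eqref{rs}, an $n^{1/4-\epsilon}$-approximate strategy has maximum expected regret at most
\[
2q^{1/2-2\epsilon}\cdot6\sqrt{dq}<q/2\le\Gamma-\tau .
\]
By Lemma \ref{gap} again, it cannot consist of decoys alone. So $Q$ appears in the returned list, as its only set of size $q$, and interpolation recovers the satisfying assignment. The Valiant--Vazirani theorem gives $\cNP=\cRP$.
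\end{proof}

\subsection{Hardness for Minimum Closure}
Exact solvability also fails for a classical problem. Since an approximation algorithm need not report its regret, we extract information from the probabilities that it assigns. The following form of Selman's argument \cite{selman79} shows that very little information is enough. We use it again in Section \ref{blocksec}.

\begin{lma}
\label{prune}
Fix $\ell\ge2$. Suppose that a polynomial time procedure takes $\ell$ CNF formulas and discards one of them, and that it never discards a formula that is the only satisfiable one among the $\ell$. Then $\cP=\cNP$.
\end{lma}
\begin{proof}
To decide $\varphi$, maintain a list of formulas, initially containing $\varphi$ alone. For each variable $x$ in turn, replace every formula $\psi$ in the list by $\psi\wedge x$ and $\psi\wedge\neg x$. Then, while the list has at least $\ell$ members, apply the procedure to $\ell$ of them. At all times the list contains a satisfiable formula if and only if $\varphi$ is satisfiable. At the end every variable is fixed in each of the fewer than $\ell$ remaining formulas, and they can be checked directly.
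\end{proof}

In the \emph{minimum closure problem} we choose values for binary variables subject to constraints of the form $u\le u'$. Each variable has two items, one for each of its values. For arbitrary costs the problem is solved by one minimum $s$-$t$ cut computation \cite{picard76}.

\begin{thm}
\label{closure}
Unless $\cP=\cNP$, randomized minmax regret minimum closure under budgeted uncertainty has no polynomial time $\rho$-approximation algorithm for any constant $\rho<3/2$.
\end{thm}
\begin{proof}
We build the procedure of Lemma \ref{prune} for $\ell=2$. Given $\varphi_1$ and $\varphi_2$, construct graphs $G_1,G_2$ and a common integer $h\ge6$ such that $G_i$ has an $h$-clique if and only if $\varphi_i$ is satisfiable. The standard reduction does this after padding with vertices adjacent to all others. Let $L=\binom h2$ and $\Gamma=L+1$.

There is one variable $z$, and one variable for each vertex and each edge of the two graphs. A solution is on \emph{side} $1$ if $z=1$ and on side $2$ if $z=0$. An element of $G_1$ is \emph{active} if its variable is $1$, and an element of $G_2$ is active if its variable is $0$. We require that the ends of an active edge be active, and that $G_i$ have active vertices only on side $i$. These are all constraints of the form $u\le u'$. The items have the following costs.
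\[
\begin{array}{l|ccccc}
 & \text{either side} & \text{active vertex} & \text{inactive vertex} & \text{active edge} & \text{inactive edge}\\ \hline
\hat c & 0 & (L-1)/h & 0 & \Gamma & 0\\
\Delta & 1 & 0 & 0 & 0 & \Gamma+1
\end{array}
\]
In any scenario, activating a subgraph with $\alpha$ vertices and $\beta$ edges saves at most
\[
D(\alpha,\beta)=(\Gamma+1)\min\{\beta,\Gamma\}-\Gamma\beta-\alpha(L-1)/h
\]
compared with activating nothing. We claim that $D=1$ for an $h$-clique and that $D\le0$ for every other subgraph. If $\beta\ge\Gamma+1$, the first two terms have a nonpositive sum. Otherwise $D=\beta-\alpha(L-1)/h$, and there are three cases.
\begin{itemize}
\item If $\alpha<h$, then $\beta\le\alpha(h-2)/2\le\alpha(L-1)/h$, so $D\le0$.
\item If $\alpha=h$, then $D=\beta-L+1$.
\item If $\alpha>h$, then $D\le2-(L-1)/h\le0$, because $h\ge6$.
\end{itemize}
This proves the claim.

Run the approximation algorithm. If the active subgraph of some returned solution is an $h$-clique of $G_i$, then $\varphi_i$ is satisfiable and we safely discard the other formula. If there is no such solution, we discard a formula whose side has probability at most $1/2$.

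To check the second rule, suppose by symmetry that only $\varphi_1$ is satisfiable. Let $T$ be the solution on side $1$ with nothing active. An alternative on side $1$ saves at most $1$ over $T$, by the claim. An alternative on side $2$ saves at most $1$ on the side item and nothing in $G_2$. Thus $\ZD\le1$.

Now raise to their upper bounds the item of side $2$ and the inactive items of the $L$ edges of an $h$-clique in $G_1$. This uses exactly the budget $\Gamma$. In this scenario, activating that clique saves exactly $1$ over $T$. A solution whose active subgraph is not an $h$-clique therefore has regret at least $1$ on side $1$, and at least $2$ on side $2$. Hence
\[
1+\Pr[\text{side }2]\le\rho\ZR<3/2 .
\]
Side $1$ has probability greater than $1/2$, and $\varphi_1$ is not discarded.
\end{proof}

\section{Block Uncertainty}
\label{blocksec}
A budget links all items at once. We now show that dependence among a constant number of items is already enough to lose exact solvability.

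Fix a nonempty compact convex set $K\subseteq\R^k$ such that each coordinate has a rational minimum and maximum over $K$. Under \emph{$K$-block uncertainty}, some items have fixed costs and the others are partitioned into ordered blocks of $k$ items. The cost vector of block $B$ is $\hat c^B+\xi^B$, where $\hat c^B$ is a given rational vector and the adversary chooses $\xi^B\in K$ separately for each block. If $K$ is a \emph{box}, meaning a product of intervals, this is a special case of interval uncertainty.

\subsection{Missing Corners}
Every other set $K$ forbids some combination of extreme costs while allowing each proper part of that combination.

\begin{lma}
\label{corner}
If $K$ is not a box, then there is a set $J$ of at least two coordinates, and for each $j\in J$ an endpoint $v_j$ of the range of coordinate $j$, such that the functions $\delta_j(\xi)=|\xi_j-v_j|$ have the following properties.
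\begin{enumerate}
\item[(i)] The number $\gamma:=\min_{\xi\in K}\sum_{j\in J}\delta_j(\xi)$ is positive.
\item[(ii)] For each proper subset $J'$ of $J$, some $\xi\in K$ has $\delta_j(\xi)=0$ for all $j\in J'$.
\end{enumerate}
\end{lma}
\begin{proof}
Since $K$ is convex and differs from the smallest box containing it, some corner $v$ of that box is not in $K$. Let $J$ be an inclusion-minimal set of coordinates on which no point of $K$ agrees with $v$. Each single value $v_j$ is attained in $K$, so $|J|\ge2$. Compactness gives (i), and minimality gives (ii).
\end{proof}

Renumber the coordinates so that $1\in J$. By (i), and by (ii) applied to $J\setminus\{1\}$, the function $\delta_1$ is not identically zero on $K$. Scaling all costs by one rational constant, we may assume that its range on $K$ is $[0,1]$.

The reduction is easiest to describe in terms of paths. A \emph{$K$-network} is an acyclic digraph with a source $s$ and a sink $t$, whose feasible solutions are the $s$-$t$ paths. Each arc has length $0$, length $1$, or length $\delta_j(\xi^B)$ for some block $B$ and some $j\in J$. Each pair $(B,j)$ is used on at most one arc, and the adversary chooses each $\xi^B\in K$ freely. This is not yet $K$-block uncertainty, since $\delta_j$ decreases in $\xi_j$ when $v_j$ is an upper endpoint. We correct the signs by passing to the assignment problem, that is, to minimum cost perfect matching in a bipartite graph.

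\begin{lma}
\label{assign}
A $K$-network can be transformed in polynomial time into an assignment instance with $K$-block uncertainty and nonnegative costs. The perfect matchings correspond bijectively to the $s$-$t$ paths, and corresponding solutions have the same regret for every choice of the vectors $\xi^B$.
\end{lma}
\begin{proof}
Subdivide each arc by a new node. Take a left copy of each node other than $t$ and a right copy of each node other than $s$. For each arc $(u,u')$ of the subdivided graph, join the left copy of $u$ to the right copy of $u'$. Join the two copies of each node other than $s$ and $t$ by an \emph{idle} edge. Since the digraph is acyclic, a perfect matching consists of the edges of one $s$-$t$ path together with the idle edges of the nodes off that path.

Consider an original arc with subdividing node $x$. The edge for the arc entering $x$ is matched exactly when the path uses the original arc. The idle edge of $x$ is matched exactly when it does not. We assign costs as follows.
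\begin{itemize}
\item A fixed length is placed on the entering edge.
\item If the length is $\delta_j(\xi^B)$ and $v_j$ is a lower endpoint, the entering edge has cost $\xi^B_j-v_j=\delta_j(\xi^B)$.
\item If the length is $\delta_j(\xi^B)$ and $v_j$ is an upper endpoint, the idle edge has cost $\xi^B_j-v_j=-\delta_j(\xi^B)$.
\end{itemize}
All remaining edges have cost $0$. Each unused coordinate of a block is placed on a new isolated edge, which belongs to every perfect matching.

The cost of a matching now equals the length of its path plus a term that depends on the scenario alone, so regrets agree. Finally, all perfect matchings have the same size. Adding one large constant to every edge therefore makes the costs nonnegative and changes no regret.
\end{proof}

\subsection{The Dichotomy}
\begin{thm}
\label{dichotomy}
Let $K$ be a fixed nonempty compact convex set with rational coordinate ranges. If $K$ is a box, then randomized minmax regret under $K$-block uncertainty can be solved in polynomial time for every polynomial solvable nominal problem. If $K$ is not a box, then for the assignment problem it has no polynomial time $(2-\epsilon)$-approximation algorithm for any fixed $0<\epsilon\le1$, unless $\cP=\cNP$.
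\end{thm}
\begin{proof}
The first statement is the interval theorem of \cite{mjc}. For the second, Lemma \ref{assign} lets us work with $K$-networks.

For a CNF formula $\varphi$, let $H(\varphi)$ be a series of stages, one for each clause. A stage consists of parallel directed routes, one for each literal of its clause, and each route starts out as a single arc of length $0$. Two routes in different stages \emph{conflict} if their literals are complementary. For each conflicting pair, create $\lceil1/\gamma\rceil$ new blocks. For each such block $B$, insert an arc of length $\delta_1(\xi^B)$ into the first route, and arcs of lengths $\delta_j(\xi^B)$, $j\in J\setminus\{1\}$, into the second.

If $\varphi$ is unsatisfiable, then every path through $H(\varphi)$ uses both routes of some conflicting pair. By Lemma \ref{corner}(i), it has length at least $1$ in every scenario. If $\varphi$ is satisfiable, then choosing a true literal from each clause gives a path with no conflict. By Lemma \ref{corner}(ii), applied to each block separately, this path has length $0$ in some scenario.

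Fix an integer $\ell>2/\epsilon$ and let $\varphi_1,\ldots,\varphi_\ell$ be given. For each $i$, create a node $u_i$ and an \emph{entry arc} $(s,u_i)$ of length $\delta_1(\xi^{B_i})\in[0,1]$, where $B_i$ is a new block. Connect $u_i$ to $t$ both by a \emph{direct arc} of length $1$ and by a copy of $H(\varphi_i)$. Run the approximation algorithm, let $\pi_i$ be the probability that its strategy passes through $u_i$, and discard a formula with the smallest $\pi_i$. This smallest value is at most $1/\ell$.

Suppose that $\varphi_i$ is the only satisfiable formula. Consider the path made of the entry arc and the direct arc at $u_i$. It is longer than any other path through $u_i$ by at most $1$, since the two share their entry arc. It also has length at most $2$, while every path avoiding $u_i$ has length at least $1$. Hence $\ZD\le1$.

Now take a scenario in which the entry arc to $u_i$ has length $0$, all other entry arcs have length $1$, and some path through $H(\varphi_i)$ has length $0$. The shortest path has length $0$, and every path avoiding $u_i$ has length at least $2$. Therefore
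\[
2(1-\pi_i)\le(2-\epsilon)\ZR\le2-\epsilon .
\]
This gives $\pi_i\ge\epsilon/2>1/\ell$, so $\varphi_i$ is not discarded. Lemma \ref{prune} yields $\cP=\cNP$.
\end{proof}

For symmetric sets the lower bound meets the known symmetry point argument \cite{conde12}. As \cite{mjc} observed for intervals, the factor $2$ holds even relative to $\ZR$.

\begin{coro}
\label{two}
Let $K$ be as in Theorem \ref{dichotomy}, centrally symmetric and not a box. Unless $\cP=\cNP$, the best constant ratio attainable in polynomial time for randomized minmax regret assignment under $K$-block uncertainty is exactly $2$.
\end{coro}
\begin{proof}
Only the upper bound remains. The set $\mc{C}$ is symmetric about the rational point $c^0$ formed by the midpoints of its coordinate ranges. Let $x$ be a nominal optimum for $c^0$, and let $p^*$ be the mean of an optimal strategy. For $c\in\mc{C}$, put $c'=2c^0-c\in\mc{C}$. Then
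\[
c\cdot(x-p^*)=2c^0\cdot(x-p^*)+c'\cdot(p^*-x)\le\oR(p^*,c')\le\ZR .
\]
Hence $\oR(x,c)=\oR(p^*,c)+c\cdot(x-p^*)\le2\ZR$.
\end{proof}

\noindent The simplest example is $K=\{(\xi,\xi)\mid0\le\xi\le1\}$, in which two edges share one uncertain surcharge. The corollary also covers discs, and squares with two opposite corners trimmed by the same arbitrarily small amount. Thus the approximation threshold does not tend to $1$ as $K$ approaches a box.

\section{General Uncertainty Sets}
\label{generalsec}
One might expect more complicated uncertainty sets to give much stronger oracle bounds than Theorem \ref{lower}. They do not. We use John's theorem \cite{john48} in the following form. For an origin-symmetric convex body $W$ in an $m$-dimensional space, there is an inner product whose unit ball contains $W$, together with at most $m(m+1)/2$ unit vectors $u_i\in W$ and weights $\mu_i>0$, such that $c=\sum_i\mu_i\langle u_i,c\rangle u_i$ for every vector $c$ of the space.

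\begin{thm}
\label{john}
Every nonempty compact set $\mc{C}\subseteq\R^n$ contains a set $\mc{C}'$ of at most $n(n+1)/2$ scenarios such that, for every nominal problem, each optimal strategy for $\mc{C}'$ is $(1+\sqrt n)$-approximate for $\mc{C}$.
\end{thm}
\begin{proof}
The case $\mc{C}=\{0\}$ is trivial. Otherwise apply John's theorem to $W=\ch(\mc{C}\cup-\mc{C})$ within its linear span, of dimension $m\le n$. Each $u_i$ lies on the unit sphere and is thus an extreme point of $W$. After changing signs we may assume that $u_i\in\mc{C}$, and we let $\mc{C}'$ consist of these points. Taking traces gives $\sum_i\mu_i=m$. For $c\in\mc{C}$, the Cauchy--Schwarz inequality gives
\[
\sum_i\mu_i|\langle u_i,c\rangle|\le\Big(\sum_i\mu_i\Big)^{1/2}\Big(\sum_i\mu_i\langle u_i,c\rangle^2\Big)^{1/2}=\sqrt{m\langle c,c\rangle}\le\sqrt n .
\]
The result follows from Lemma \ref{span}.
\end{proof}

We do not claim that $\mc{C}'$ can be found in polynomial time, but finding it requires no oracle calls. If $\mc{C}$ is a rational polytope, then $\mc{C}'$ consists of vertices, and the discrete scenario algorithm of \cite{mjc} attains the ratio $1+\sqrt n$ with polynomially many calls. By Corollary \ref{main}, budgeted sets are within a factor $O(\sqrt{\log n})$ of this ceiling.

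\section{Conclusion}
\label{conclusion}
The exact algorithms of Mastin, Jaillet and Chin extend neither to budgeted sets nor to any block shape other than a box, unless $\cP=\cNP$. Adding one budget inequality to the intervals moves the best black-box ratio from $1$ to $\Theta(\sqrt{n/\log n})$. Replacing the intervals by any other centrally symmetric block shape moves the threshold for assignment from $1$ to $2$.

Some gaps remain. For algorithms that may inspect the nominal problem, our bounds place the best exponent under budgeted uncertainty between $1/4$ and $1/2$, assuming $\cNP\ne\cRP$. The loss comes from the agreement required by the list decoder in Theorem \ref{explicit}. Both polynomial lower bounds use specially constructed feasible families, and for a classical problem we have proved only the bound $3/2$. It would be interesting to know whether minimum $s$-$t$ cut admits any constant ratio under budgeted uncertainty. Finally, for block shapes without central symmetry, Theorem \ref{dichotomy} gives the lower bound $2$ but does not determine the threshold.

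\end{document}
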